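# An identity joining the moments of the characteristic polynomial in the three ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function $Z_2$ of the $N\times N$ unitary ensemble is written as a finite sum of integrals over an orthogonal and a symplectic ensemble, coupled by a Hankel determinant of divided differences. The weight $u^2$ may be any weight positive almost everywhere on an interval, with $u$ absolutely continuous on the line and $u$, $u'$ having finite absolute moments. For the gaussian weight, every moment of non-negative integer order of the characteristic polynomial in the unitary ensemble becomes a bilinear expression in the moments of the other two ensembles. It has at most two terms when the size or the order is even. If the derivative of the potential is matrix monotone of order $N$, all terms of the sum are non-negative, which gives $Z_1Z_4\le 2^NZ_2$ for even $N$.

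## 1. Introduction

For a real function $g$ and $\beta=1$, 2 or 4 put
$$Z_\beta(n;g):=\frac1{n!}\int\!\cdots\!\int|\Delta_n(\mathbf y)|^\beta\prod_{j=1}^n g(y_j)\,dy_j,\qquad \Delta_n(\mathbf y):=\prod_{j<k}(y_k-y_j).\tag{1.1}$$
A weight $w=u^2$ defines an orthogonal, a unitary and a symplectic ensemble, with partition functions $Z_1(n;u)$, $Z_2(n;u^2)$ and $Z_4(n;u^2)$. We write $\langle\ \rangle_{\beta,n}$ for their averages. Mehta and Normand [1] computed in each of them the moments of the characteristic polynomial,
$$M_\beta(n,m):=\langle\chi(x)^m\rangle_{\beta,n},\qquad \chi(x):=\prod_{j=1}^n(x-y_j).\tag{1.2}$$
The three computations are separate, and each uses its own scalar product:
$$\begin{aligned}\langle f,g\rangle_1&:=\iint f(x)g(y)\,{\rm sign}(y-x)\,u(x)u(y)\,dx\,dy,\\ \langle f,g\rangle_2&:=\int fg\,u^2,\qquad\langle f,g\rangle_4:=\int(fg'-f'g)\,u^2.\end{aligned}\tag{1.3}$$
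Their acknowledgements record a remark of R. Balian. If ${\rm sign}(y-x)$ is replaced by ${\rm sign}(y-x+\epsilon/2)$, the first product becomes
$$\langle f,g\rangle_1+\epsilon\langle f,g\rangle_2+\tfrac18\epsilon^2\langle f,g\rangle_4+\cdots.\tag{1.4}$$
The three products thus come from one kernel. This suggests our question: *is there one identity in which the moments of all three ensembles occur together?*

Several relations between the ensembles are known. Dyson, Gunson and Mehta [2] passed from one circular ensemble to another by superposing spectra and deleting alternate levels. Forrester and Rains [3] determined the weights for which this works and found only classical ones. A factor $(x-y)^m$ takes the gaussian weight out of that class.

Widom [4] used the fact that the sign kernel inverts differentiation to express the kernels for $\beta=1$ and 4 through the kernel for $\beta=2$; see also [5]. The same fact underlies (1.4), and it is our starting point. Stojanovic [6] observed that the determinant of the matrix in Widom's construction is, up to normalization, $(Z_1Z_4/Z_2)^2$. This is the earlier result closest to ours, and section 2.4 makes the comparison.

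For the moments themselves there are determinants and pfaffians within each ensemble [1, 7]. There is also the duality between $\beta$ and $4/\beta$, conjectured in [1] and proved in [8], which does not connect $\beta=2$ with the other two values. The factorization of Basor and Conrey [9] concerns compact groups, whose eigenvalue densities all have $\beta=2$. We were led to look for a bilinear relation by the blow-up equations for instanton series [10], whose three parameters can be matched with $\beta=2$, 1 and 4. We do not use those equations.

We obtain three results.

**(a) Any weight.** Under the conditions (H) of section 2,
$$2^NZ_2(N;u^2)=\sum_l T_l,\qquad l=N,N-2,\dots,\quad l\ge0.\tag{1.5}$$
Here $T_l$ is the integral of an explicit $l\times l$ determinant over $N+l$ eigenvalues with $\beta=1$ and $(N-l)/2$ eigenvalues with $\beta=4$. For even $N$, $T_0=Z_1(N;u)Z_4(N/2;u^2)$.

**(b) The gaussian weight.** For $w=e^{-y^2}$, all integers $n,m\ge0$ and all $x$,
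$$M_2(2n,2m)=M_1(2n,m)M_4(n,2m)+nm\,M_1(2n+2,m-1)M_4(n-1,2m+2),\tag{1.6}$$
$$M_2(2n+1,2m)=M_1(2n+2,m)M_4(n,2m)+m\,M_1(2n+2,m-1)M_4(n,2m+2),\tag{1.7}$$
$$M_2(2n,2m+1)=M_1(2n,m)M_4(n,2m+2)-n\,M_1(2n+2,m)M_4(n-1,2m+2),\tag{1.8}$$
$$M_2(2n+1,2m+1)=xM_1M_4+M_1'M_4-M_1M_4'.\tag{1.9}$$
In (1.9), $M_1=M_1(2n+2,m)$, $M_4=M_4(n,2m+2)$, and a prime means $d/dx$.

**(c) An inequality.** Let $u=e^{-V}$ be integrable on an open interval and zero elsewhere, with $V$ of class $C^2$ and $V'$ matrix monotone of order $2n$, $n\ge1$. Then
$$Z_1(2n;u)\,Z_4(n;u^2)\le4^n\,Z_2(2n;u^2).\tag{1.10}$$
If $u$ tends to zero at the finite ends of the interval, equality holds exactly for the gaussian and Laguerre weights.

Throughout, empty products and determinants equal 1. A term whose coefficient is zero is omitted.

## 2. Calculation of $Z_2$ from the other two ensembles

We allow two functions $u$ and $v$, since this is needed for the odd moments. We assume:

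**(H)** The real functions $u$ and $v$ vanish outside an open interval $J$, bounded or not, and $u\ne0$ almost everywhere in $J$. The function $v$ is locally absolutely continuous on the whole line. The absolute moments of $u$, $v$ and $v'$ are all finite.

Fix $N$. For $l$ as in (1.5) put $p=N+l$ and $s=(N-l)/2$. Given $y_1,\dots,y_p$ and $z_1,\dots,z_s$, let
$$Y(t):=\prod_{j=1}^p(t-y_j),\qquad K(t):=\prod_{k=1}^s(t-z_k)^2,\qquad L(g):=\sum_{j=1}^p\frac{g(y_j)}{Y'(y_j)}.\tag{2.1}$$
Thus $L(g)$ is the divided difference of $g$ at the nodes $y_j$. For a polynomial $R$, $L(R)$ is the coefficient of $t^{-1}$ in the expansion of $R/Y$ at infinity. In particular $L(t^k)=0$ for $k\le p-2$, and $L(t^{p-1})=1$. Partial fractions give
$$L\Big(\frac{R(t)}{x-t}\Big)=\frac{R(x)}{Y(x)},\qquad\deg R\le p-1.\tag{2.2}$$

We shall prove that, under (H),
$$2^NZ_2(N;uv)=\sum_lT_l,\tag{2.3}$$
where
$$T_l:=\frac1{p!\,s!}\int_{J^{p+s}}\Phi_l\;|\Delta_p(\mathbf y)|\,\Delta_s^4(\mathbf z)\prod_{j=1}^pu(y_j)\,dy_j\prod_{k=1}^sv^2(z_k)\,dz_k,\tag{2.4}$$
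$$\Phi_l:=\det\Big[L\big(-t^i\,(t^jKv)'/u\big)\Big]_{i,j=0,\dots,l-1}.\tag{2.5}$$
The integrals converge absolutely. Section 2.1 contains the proof, section 2.2 evaluates $\Phi_l$, and section 2.3 determines its sign.

### 2.1 Two expansions of one pfaffian

Put $\phi_j=t^ju$ and $\psi_j=t^jv$ for $j=0,\dots,N-1$. Define the $N\times N$ matrices
$$E_{jk}:=\iint\phi_j(x)\phi_k(y)\,{\rm sign}(y-x)\,dx\,dy,\quad G_{jk}:=\int\phi_j\psi_k,\quad D_{jk}:=\int(\psi_j\psi_k'-\psi_j'\psi_k).\tag{2.1.1}$$
For $u=v$ these are the matrices of the three products (1.3). As in equation (2.1.2) of [1], $\det G=Z_2(N;uv)$.

Both $\psi_k$ and $\psi_k'$ are integrable. Hence $\psi_k$ is bounded, tends to zero at infinity, and satisfies
$$\int\psi_k'(y)\,{\rm sign}(y-x)\,dy=-2\psi_k(x).\tag{2.1.2}$$
Also $-2\int\psi_j'\psi_k=D_{jk}$. The matrix of the sign kernel on the $2N$ functions $\phi_0,\dots,\phi_{N-1},-\psi_0',\dots,-\psi_{N-1}'$ is therefore
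$$\begin{pmatrix}E&2G\\-2G^T&D\end{pmatrix}.\tag{2.1.3}$$
This is the form in which we use Balian's remark: the three scalar products are the blocks of a single antisymmetric matrix.

Take anticommuting generators $e_0,\dots,e_{N-1},f_0,\dots,f_{N-1}$. Let $\omega$ be the 2-form whose coefficients, for increasing pairs of generators, are the entries of (2.1.3). Put
$$\xi(y):=\sum_j\big[\phi_j(y)e_j-\psi_j'(y)f_j\big],\qquad\eta(z):=\sum_j\psi_j(z)f_j,$$
$$\omega_4:=\sum_{j<k}D_{jk}f_jf_k=\int\eta(z)\eta'(z)\,dz.\tag{2.1.4}$$

De Bruijn's formula [11] states that, for an even number of integrable functions, the pfaffian of the matrix of the sign kernel equals the integral of their determinant over ordered variables. Applied to each principal submatrix of (2.1.3) of size $2k$, it gives
$$\frac{\omega^k}{k!}=\int_{y_1<\dots<y_{2k}}\xi(y_1)\cdots\xi(y_{2k})\,d\mathbf y.\tag{2.1.5}$$

We now compute in two ways the coefficient $C$ of $e_0\cdots e_{N-1}f_0\cdots f_{N-1}$ in $(\omega-\omega_4)^N/N!$.

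The form $\omega-\omega_4$ has no term $f_jf_k$. To obtain all the $f_k$ one must take a term $2G_{jk}e_jf_k$ from each of the $N$ factors. Hence
$$C=(-1)^{N(N-1)/2}\,2^N\det G.\tag{2.1.6}$$

On the other hand, 2-forms commute, and $\omega_4^s=0$ for $2s>N$. The binomial theorem, with (2.1.4), (2.1.5) and $2(N-s)=p$, gives
$$C=\sum_{0\le2s\le N}\frac{(-1)^s}{s!}\int_{y_1<\dots<y_p}d\mathbf y\int d\mathbf z\;\det\big[\xi(y_1),\dots,\xi(y_p),\eta(z_1),\eta'(z_1),\dots,\eta(z_s),\eta'(z_s)\big].\tag{2.1.7}$$
The listed vectors are the rows of a $2N\times2N$ matrix. Its determinant is a sum of products of integrable functions of one variable, so the integrals converge absolutely.

In the last $N$ columns replace $1,t,\dots,t^{N-1}$ by the monic polynomials
$$1,\ t,\ \dots,\ t^{2s-1},\ K,\ tK,\ \dots,\ t^{l-1}K.$$
Since $K$ has a double zero at each $z_k$, the last $l$ columns vanish in the last $2s$ rows. Move these columns across the preceding $2s$ columns, which does not change the sign. The matrix is now block triangular. Its lower block is a confluent Vandermonde matrix with determinant $\Delta_s^4(\mathbf z)\prod v^2(z_k)$. Its upper block has determinant
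$$\prod_{k=1}^pu(y_k)\;\det\big[1,y_k,\dots,y_k^{N-1},g_0(y_k),\dots,g_{l-1}(y_k)\big]_{k=1,\dots,p},\qquad g_j:=-(t^jKv)'/u.$$

For any functions $g_j$ and distinct nodes,
$$\det\big[1,y_k,\dots,y_k^{N-1},g_0(y_k),\dots,g_{l-1}(y_k)\big]=(-1)^{l(l-1)/2}\,\Delta_p(\mathbf y)\,\det\big[L(t^ig_j)\big]_{i,j=0,\dots,l-1}.\tag{2.1.8}$$
To see this, replace $g_j$ by its interpolation polynomial $\sum_{k<p}g_{j,k}t^k$, which changes neither side. The left side is then $\Delta_p(\mathbf y)\det[g_{j,N+i}]$. The number $L(t^ig_j)$ is $g_{j,p-1-i}$ plus a combination of the $g_{j,k}$ with $k>p-1-i$, whose coefficients do not depend on $j$. So $\det[L(t^ig_j)]=\det[g_{j,p-1-i}]$, and reversing the rows gives (2.1.8).

The function $\Phi_l$ is symmetric in the $y_j$. We may therefore remove the ordering in (2.1.7) if we replace $\Delta_p$ by $|\Delta_p|/p!$. This gives
$$C=\sum_l(-1)^{s+l(l-1)/2}\,T_l.\tag{2.1.9}$$
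Since $N=l+2s$, the integers $s+l(l-1)/2$ and $N(N-1)/2$ have the same parity. Comparing (2.1.6) with (2.1.9) proves (2.3).

### 2.2 The same weight in the three ensembles

Take $v=u$ and put $F:=-u'/u$. Then $g_j=t^jKF-(t^jK)'$. The polynomial $t^i(t^jK)'$ has degree at most $p-3$, so $L$ annihilates it. Therefore
$$\Phi_l=\det\big[L(t^{i+j}KF)\big]_{i,j=0,\dots,l-1}.\tag{2.2.1}$$
Equations (2.3), (2.4) and (2.2.1) are statement (a). In the next two cases the $y$ and $z$ integrations separate, and the number of terms is bounded independently of $N$.

#### 2.2.1 The case of simple poles

Suppose that, in $J$,
$$F(t)=\kappa t+b+\sum_{a=1}^r\frac{\rho_a}{x_a-t},\tag{2.2.2}$$
with distinct real $x_a$ and $\rho_a\ne0$. This includes the gaussian weight and the Laguerre and Jacobi weights with positive exponents, each multiplied by $\prod_a(x_a-t)^{2m_a}$ with integers $m_a\ge0$.

As $t^{i+j}K$ has degree at most $p-2$, equation (2.2) gives
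$$L(t^{i+j}KF)=\kappa\,\delta_{i,l-1}\delta_{j,l-1}+\sum_a\rho_a\frac{K(x_a)}{Y(x_a)}\,x_a^{i+j}.$$
By the Cauchy–Binet formula $\Phi_l=B_l+\kappa B_{l-1}$, where $B_{-1}=0$ and
$$B_k:=\sum_{|S|=k}\Delta^2(x_S)\prod_{a\in S}\rho_a\frac{K(x_a)}{Y(x_a)}.$$
Here $S\subset\{1,\dots,r\}$, and $\Delta(x_S)$ is the product of differences of the $x_a$ with $a\in S$.

Put $f_S(t):=\prod_{a\in S}(x_a-t)$. Then $\prod_{a\in S}K(x_a)/Y(x_a)=\prod_kf_S^2(z_k)/\prod_jf_S(y_j)$. The function $u/f_S$ is integrable near each $x_a$ because $u'=-Fu$ is. We may thus integrate term by term, and obtain
$$2^NZ_2(N;u^2)=\sum_S\kappa^{\,l-|S|}\,\Delta^2(x_S)\Big(\prod_{a\in S}\rho_a\Big)\,Z_1\Big(N+l;\frac u{f_S}\Big)\,Z_4\Big(\frac{N-l}2;u^2f_S^2\Big).\tag{2.2.3}$$
In each term $l$ is whichever of $|S|$ and $|S|+1$ has the parity of $N$. Terms with $l>N$ are absent, and $\kappa^0=1$.

#### 2.2.2 The case of a polynomial potential

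Let $u=e^{-V}$ on the line, with $V=\sum_{k=1}^d\theta_kt^k$, $d$ even and $\theta_d>0$. At infinity
$$\frac{K(t)}{Y(t)}=t^{-2l}\exp\sum_{k\ge1}\frac{t^{-k}}k\Big(\sum_jy_j^k-2\sum_jz_j^k\Big).\tag{2.2.4}$$
Use Hirota's notation $P(\mathsf D)\,A\cdot B:=P(\partial_\epsilon)A(\theta+\epsilon)B(\theta-\epsilon)|_{\epsilon=0}$. Applied to $Z_1\cdot Z_4$, the operator $-\mathsf D_k$ inserts the bracket of (2.2.4) under the integral.

Define $h_j$ by $\sum_jh_j\zeta^j=\exp(-\sum_k\mathsf D_k\zeta^k/k)$, with $h_j=0$ for $j<0$. Taking the coefficient of $t^{-1}$ in $t^{i+j}V'K/Y$ gives
$$2^NZ_2(N;u^2)=\sum_l\det\Big[\sum_{k=1}^dk\,\theta_k\,h_{i+j+k-2l}\Big]_{i,j=0,\dots,l-1}\,Z_1(N+l;u)\cdot Z_4\Big(\frac{N-l}2;u^2\Big).\tag{2.2.5}$$
The first row of the determinant vanishes for $l\ge d$, so there are at most $d/2$ terms. For example, when $V=t^4/4+\theta_2t^2+\theta_1t$,
$$4^nZ_2(2n)=Z_1(2n)Z_4(n)+\big(2\theta_2-\tfrac12\mathsf D_2-\tfrac12\mathsf D_1^2\big)\,Z_1(2n+2)\cdot Z_4(n-1),\qquad n\ge1.\tag{2.2.6}$$

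### 2.3 The sign of the terms

For $F$ of class $C^1$ on $J$, put $F[t,t']:=(F(t)-F(t'))/(t-t')$ and $F[t,t]:=F'(t)$. Call $F$ *matrix monotone of order $N$* if
$$\big[F[t_i,t_j]\big]_{i,j=1,\dots,N}\ \text{ is positive semi-definite for all }t_1,\dots,t_N\in J.\tag{2.3.1}$$
By Loewner's theorem [12], this is equivalent to $F(A)\le F(B)$ for all hermitian $N\times N$ matrices $A\le B$ with spectra in $J$. The property is preserved by sums and positive multiples. It holds in every order for $t$, for $1/(x-t)$ with $x\notin J$, and on the positive half-line for $\log t$ and $t^\alpha$, $0\le\alpha\le1$.

#### 2.3.1 Positivity of $\Phi_l$

*If $F$ satisfies (2.3.1), then every $\Phi_l$ in (2.2.1) is non-negative.*

Put $k=p/2=s+l$, so that $k\le N$. We first show that
$$L(FR^2)\ge0\quad\text{for every real polynomial }R\text{ of degree less than }k.\tag{2.3.2}$$
This form of Loewner's condition is due to Heinävaara [13]; we include the short proof.

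For distinct $t_1,\dots,t_k$ write $R(t)/\prod(t-t_i)=\sum_i\gamma_i/(t-t_i)$. The divided difference of $FR^2$ at the nodes $t_1,t_1,\dots,t_k,t_k$ equals
$$\sum_{i,j}\gamma_i\gamma_jF[t_i,t_j].\tag{2.3.3}$$
For polynomial $F$ this is a sum of residues. The general case follows because both expressions depend only on the $F(t_i)$ and $F'(t_i)$.

By (2.3.1) the sum (2.3.3) is non-negative. If $F$ is smooth, letting all the $t_i$ tend to one point gives $(FR^2)^{(2k-1)}\ge0$ on $J$. The mean value theorem for divided differences then gives (2.3.2). If $F$ is only $C^1$, convolve it with a smooth probability density of small support. This preserves (2.3.1) on a slightly smaller interval, and (2.3.2) passes to the limit.

If $P$ is a real polynomial of degree less than $l$, then $KP^2$ is the square of a real polynomial of degree less than $k$. So $L(FKP^2)\ge0$. The Hankel matrix in (2.2.1) is thus positive semi-definite, and $\Phi_l\ge0$.

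The hypothesis is also necessary for termwise positivity in all sizes. Take $l=N$ and let the nodes merge in pairs. By (2.3.3), $\Phi_N$ tends to $\det[F[t_i,t_j]]/\Delta_N^2(\mathbf t)$. If the $\Phi_l$ are non-negative for all sizes up to $N$, then all principal minors of the matrix in (2.3.1) are non-negative.

#### 2.3.2 The inequality

Let $u=e^{-V}$ be integrable on $J$ and zero elsewhere, with $V$ of class $C^2$ and $F=V'$ satisfying (2.3.1). Then $V$ is convex. So $u$ is bounded and unimodal, and it decays at least exponentially at any infinite end of $J$.

If $u$ tends to zero at the finite ends of $J$, then (H) holds with $v=u$. All the $T_l$ are non-negative, and for $N=2n$ keeping only $T_0$ gives (1.10).

If $u$ does not tend to zero at an end $x$, multiply it by $|x-t|^\epsilon$. This adds $\epsilon/(x-t)$ to $F$, which preserves (2.3.1). Letting $\epsilon\to0$ and using dominated convergence gives (1.10) again.

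In terms of the norms $c_j$, $q_j$, $r_j$ of the orthogonal and skew-orthogonal polynomials of [1], the inequality reads
$$\prod_{j=0}^{n-1}\frac{q_jr_j}{4\,c_{2j}c_{2j+1}}\le1.\tag{2.3.4}$$

There is a version for odd size. If $F-\kappa t$ is matrix monotone of order $2n+1$ for some $\kappa\ge0$, then $\Phi_1=L(KF)\ge\kappa$ by (2.3.2). The same argument gives
$$\kappa\,Z_1(2n+2;u)\,Z_4(n;u^2)\le2^{2n+1}Z_2(2n+1;u^2).\tag{2.3.5}$$

Convexity of $V$ alone is not enough. For $u=e^{-|t|}$ and $n=1$, the left side of (1.10) is 3 and the right side is 2.

#### 2.3.3 The case of equality

Assume that $u$ tends to zero at the finite ends of $J$ and that (1.10) is an equality. Then $T_2=0$, so by continuity $\Phi_2=0$ for all distinct $y_j$ and all $z_k$ in $J$.

Fix distinct $y_1,\dots,y_4,z_1,\dots,z_s$. Take the remaining $2s$ nodes to be $z_k$ and $z_k+\delta$, and let $\delta\to0$. In $L(t^{i+j}KF)$ the terms at these nodes are $O(\delta)$. The other four terms tend to the divided difference of $t^{i+j}F$ at $y_1,\dots,y_4$. By (2.1.8), the determinant of $1,t,F,tF$ vanishes at every four points of $J$.

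These four functions are therefore linearly dependent, which leaves two cases.

- $F$ is a polynomial of degree at most one. Then $u$ cannot tend to zero at a finite point, so $J$ is the whole line and $u$ is gaussian.
- $F=b+\rho/(x_1-t)$, with $\rho>0$ and $x_1\notin J$. Then $u$ is proportional to $|t-x_1|^\rho e^{-bt}$, and the only possible finite end of $J$ is $x_1$. This is a Laguerre weight on a half-line.

Conversely, for these weights and even $N$, the sum (2.2.3) reduces to the term $S=\emptyset$. This completes the proof of (c).

### 2.4 Comparison with Widom's matrix

Let $u=v$ and let $N$ be even. The matrix $W:=-\frac14G^{-1}EG^{-1}D$ is the product of the compressions of $\frac12{\rm sign}(x-y)$ and $d/dy$ to the span of the $\phi_j$. Repeat section 2.1 with $\omega-\lambda\omega_4$ in place of $\omega-\omega_4$, and square the pfaffian. This gives
$$\Big(\sum_l\lambda^{(N-l)/2}\,T_l\Big)^2=\det\begin{pmatrix}E&2G\\-2G&(1-\lambda)D\end{pmatrix}=4^NZ_2(N;u^2)^2\,\det\big[1+(\lambda-1)W\big].\tag{2.4.1}$$
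The coefficient of $\lambda^N$ is Stojanovic's formula [6]. Equation (2.4) supplies the rest of the characteristic polynomial of $W$. When $u>0$ on $J$ and (2.3.1) holds, $T_0>0$ and the left side is positive for $\lambda>0$. Every real eigenvalue of $W$ then lies in $(0,1]$.

## 3. The gaussian weight

For $w=e^{-y^2}$ one has $Z_1(2n)=r_0\cdots r_{n-1}$ and $Z_4(n)=q_0\cdots q_{n-1}$, where [1]
$$r_j=2^{1-2j}(2j)!\sqrt\pi,\qquad q_j=2^{-2j}(2j+1)!\sqrt\pi.\tag{3.1}$$
Put $\nu_l:=Z_1(N+l)Z_4((N-l)/2)/(2^NZ_2(N))$. Equation (2.2.3) without poles gives $\nu_0=1$ for even $N$ and $\nu_1=1$ for odd $N$. From (3.1),
$$\nu_l=2^{3-2l}\,\frac{(N+l-2)!}{(N-l+1)!}\,\nu_{l-2},\qquad\text{so that }\ \nu_2=\frac N2.\tag{3.2}$$

Take $u=e^{-t^2/2}\prod_a(x_a-t)^{m_a}$ with integers $m_a\ge0$. Then (2.2.2) holds with $\kappa=1$ and $\rho_a=m_a$. Equation (2.2.3) becomes a formula for the crossed averages,
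$$\Big\langle\prod_a\chi(x_a)^{2m_a}\Big\rangle_{2,N}=\sum_S\nu_l\,\Delta^2(x_S)\Big(\prod_{a\in S}m_a\Big)\Big\langle\prod_a\chi(x_a)^{m_a-\delta_a}\Big\rangle_{1,N+l}\Big\langle\prod_a\chi(x_a)^{2m_a+2\delta_a}\Big\rangle_{4,(N-l)/2}.\tag{3.3}$$
Here $l$ depends on $S$ as in (2.2.3), and $\delta_a$ is 1 for $a\in S$ and 0 otherwise. Both sides are polynomials, so the $x_a$ may be any complex numbers. For a single point, (3.3) is (1.6) when $N=2n$ and (1.7) when $N=2n+1$.

For the odd moments take $u=e^{-t^2/2}(x-t)^m$ and $v=(x-t)u$ in (2.3). Then
$$-(t^jKv)'/u=t^{j+1}(x-t)K+(m+1)t^jK-(x-t)(t^jK)'.$$
After multiplication by $t^i$, the last two terms have degree at most $p-2$ and are annihilated by $L$. Further,
$$K/Y=t^{-2l}(1+\sigma/t+\cdots),\qquad\sigma:=\sum_jy_j-2\sum_kz_k.$$
The entry $(i,j)$ of (2.5) is therefore $0$ for $i+j<2l-3$, $-1$ for $i+j=2l-3$, and $x-\sigma$ for $i+j=2l-2$. Hence
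$$\Phi_0=1,\qquad\Phi_1=x-\sigma,\qquad\Phi_2=-1,\qquad\Phi_l=0\quad(l\ge3).\tag{3.4}$$
For $N=2n$ this is (1.8). For $N=2n+1$, shift all the integration variables by $x$ and differentiate. This shows that $d/dx$ inserts $-\sum y_j$ in the integral for $M_1$ and $-2\sum z_k$ in that for $M_4$. The term $l=1$ is thus (1.9), and (b) is proved.

These identities can be checked on the polynomials (3.24)–(3.26) of [1] at $\gamma=a=1$. One has
$$M_1(2,1)=x^2-\tfrac12,\quad M_1(4,1)=x^4-3x^2+\tfrac34,\quad M_4(1,2)=x^2+\tfrac12,\quad M_4(1,4)=x^4+3x^2+\tfrac34.$$
For $n=m=1$, equations (1.6)–(1.8) give
$$\begin{aligned}M_2(2,2)&=M_1(2,1)M_4(1,2)+1=x^4+\tfrac34,\\ M_2(3,2)&=M_1(4,1)M_4(1,2)+M_4(1,4)=x^6-\tfrac32x^4+\tfrac94x^2+\tfrac98,\\ M_2(2,3)&=M_1(2,1)M_4(1,4)-M_1(4,1)=x^6+\tfrac32x^4+\tfrac94x^2-\tfrac98,\end{aligned}\tag{3.5}$$
in agreement with [1].

The identities can also be inverted. Equations (1.7) and (1.8) are linear in the two unknowns $M_1(2n+2,m)$ and $M_4(n,2m+2)$. By (1.6), the determinant of this system is $M_2(2n,2m)$. Cramer's rule gives
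$$M_2(2n,2m)\,M_1(2n+2,m)=M_2(2n+1,2m)\,M_1(2n,m)-m\,M_2(2n,2m+1)\,M_1(2n+2,m-1),\tag{3.6}$$
$$M_2(2n,2m)\,M_4(n,2m+2)=M_2(2n,2m+1)\,M_4(n,2m)+n\,M_2(2n+1,2m)\,M_4(n-1,2m+2).\tag{3.7}$$
Start from $M_\beta(0,m)=M_\beta(n,0)=1$. The unitary moments then determine all the orthogonal moments of even size and all the symplectic moments of even order.

Finally, let $g=e^{-U}$ on an interval $J$ and $g=0$ elsewhere, with $U$ of class $C^2$ and $U'$ matrix monotone of order $N$. Apply (1.10), or (2.3.5) with $\kappa=1$, to $u=e^{-t^2/2}g$. Dividing by the equality that holds for the gaussian weight itself gives
$$\Big\langle\prod_jg^2(y_j)\Big\rangle_{2,N}\ \ge\ \Big\langle\prod_jg(y_j)\Big\rangle_{1,\,2\lceil N/2\rceil}\Big\langle\prod_jg^2(y_j)\Big\rangle_{4,\,\lfloor N/2\rfloor}.\tag{3.8}$$
For $U=0$, the probability that the whole unitary spectrum lies in $J$ is at least the product of the corresponding probabilities for the other two ensembles.

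## 4. Conclusion

The three scalar products of [1] are the blocks of one antisymmetric matrix, equation (2.1.3). For any weight satisfying (H), this expresses the unitary partition function through the orthogonal and symplectic ensembles, equations (2.3)–(2.5) and (2.2.1). The result is a sum of products when $u'/u$ has the form (2.2.2), equation (2.2.3). It is a bilinear differential expression for a polynomial potential, equation (2.2.5).

For the gaussian weight it gives all the unitary moments, equations (1.6)–(1.9), the crossed averages of even powers, equation (3.3), and the inverse relations (3.6) and (3.7). The integrands are non-negative in all sizes exactly when $V'$ is matrix monotone of every order, and monotonicity of order $2n$ suffices for the inequality (1.10).

We have not proved any inequality in the opposite direction. In particular, we do not know whether the ratio of the two sides of (1.10) is bounded below, uniformly in $n$, in terms of the number of poles of a rational matrix monotone $V'$.
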